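\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\bu{\boldsymbol{u}}
\newcommand\bx{\boldsymbol{x}}
\newcommand\by{\boldsymbol{y}}
\newcommand\bg{\boldsymbol{g}}
\newcommand\beps{\boldsymbol{\varepsilon}}
\DeclareMathOperator{\avg}{avg}

\title{A Short Proof of Uniform Consistency for Randomized Exams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen, Hartline, and Zoeter that maximum likelihood recovers all student abilities and question difficulties from a randomized exam. The proof looks at the average estimation error on the questions of one student. For some student this average is close to the largest error, and for some student it is close to the smallest. It is also nearly the same for all students, because each draws her questions at random and has little influence on the estimate. No level sets, union bounds over vertex subsets, regularization, or gradient descent are needed, and the only concentration result quoted is Hoeffding's inequality. The proof also strengthens the theorem: with bounded merits and a question bank proportional to the class size, any number of questions per student that grows faster than the logarithm of the class size suffices.
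\end{abstract}

\section{Introduction}

When every student in a class answers her own random selection of questions, some students get harder exams than others. \citet{chz} propose to correct for this by fitting the Bradley-Terry-Luce model \citep{bt}, in this setting also called the Rasch model \citep{rasch}, and grading each student by her predicted score on the whole question bank. Such a grade is fair only if the fit is accurate for every student. Their main theorem provides this guarantee: the maximum likelihood estimator (MLE) is uniformly consistent even when exams are short.

Their proof starts from the vertices with the largest and smallest errors and grows a chain of sets around each until the chains meet. It needs an edge expansion lemma for the existence of the MLE, a vertex expansion lemma, a local growth lemma, and an induction that follows students and questions separately. The purpose of this paper is to prove the theorem without the chains.

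\paragraph{Results.}
There are $n$ students and $m\ge n$ questions, and each student receives $d_{n,m}$ random questions. The vector $\bu$ lists the abilities and difficulties, $\alpha_{n,m}$ is the difference between its largest and smallest entries, and $\bu^*$ is the MLE. The theorem of \citet{chz} states that $\|\bu^*-\bu\|_\infty\to0$ in probability whenever
\begin{equation}\label{eq:chz}
e^{2(\alpha_{n,m}+1)}\Delta_{n,m}\to0\quad(n,m\to\infty),
\qquad\text{where}\quad
\Delta_{n,m}=\sqrt{\frac{m\log^3(n+m)}{nd_{n,m}\log^2(\frac nm d_{n,m})}}.
\end{equation}
We prove (Theorem~\ref{thm:main}) that, with probability at least $1-(n+m)^{-2}$, the MLE exists, is unique, and satisfies
\[
\|\bu^*-\bu\|_\infty\le 46\,e^{2(\alpha_{n,m}+1)}\sqrt{\frac{m\log(n+m)}{nd_{n,m}}},
\]
provided the right side is at most one. The square root never exceeds $\Delta_{n,m}$, so their theorem follows in full, including unbounded $\alpha_{n,m}$ and unbounded $m/n$. So does their convergence rate, with a factor $\log n/\log(\frac nm d_{n,m})$ to spare (Corollary~\ref{cor:rates}). They also have a separate theorem on existence alone, under a weaker hypothesis, which we neither use nor reprove.

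\paragraph{Illustrative Example.}
Suppose first that every student answers every question. The likelihood equation at a vertex says that its estimation error is, up to noise, a weighted average of its neighbors' errors. A vertex can therefore be near the largest error only if its neighbors are, on average, near it too. Applying this at most twice gives a student whose questions have average error near the maximum. In the same way, some student's questions have average error near the minimum. The two students answered the same questions, so the maximum is close to the minimum.

In a short exam the two students may have no question in common. However, the argument only needs their two \emph{averages} to agree. If the errors were fixed before the questions were drawn, both averages would be close to the average over the bank. The errors do depend on the draw, but deleting one student changes them very little, and after the deletion they are independent of her questions.

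\paragraph{Related Work.}
Comparing the likelihood equations at the extreme errors goes back at least to \citet{sy}, who treat the complete graph. \citet{hytc} iterate this step along a chain of level sets for sparse Erd\H{o}s-R\'enyi graphs, and \citet{chz} adapt their argument to exams. Lemma~\ref{lem:extreme} below is a version of the same step. \citet{hxc} and \citet{ym} give level set arguments that apply to general graphs and depend more mildly on $\alpha_{n,m}$. For $m=n$ and bounded merits their bounds have order $\sqrt{\log^3n/d_{n,m}}$, so they do not reach all of \eqref{eq:chz}, which allows $d_{n,m}=\log^3 n$. \citet{hlx} prove consistency for bounded merits on any graph with spectral gap $\omega(\log^2n)$, using a surrogate likelihood, a perturbation analysis, and a level set estimate for electrical potentials. To apply a general graph theorem to exams, one must also prove that the random graph expands.

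The closest method to ours is the leave-one-out analysis of \citet{cfmw} and \citet{cgz}. \citet{peng} carry it over to the Rasch model and obtain the same rate as ours when edges are independent, merits are bounded, and $m$ is comparable to $n$. These proofs place the estimator near the truth by running gradient descent on a regularized likelihood, with an induction over leave-one-out copies of the iterates. We take from this literature the leave-one-out estimator and the restriction of the likelihood to a box. Our observation is that the restricted maximizer can be analyzed directly, even if it lies on the boundary of the box, and that only students need to be left out. The box itself bounds the leave-one-out errors well enough for Hoeffding's inequality. This removes the regularization, the gradient descent, and any preliminary $\ell_2$ bound on the error.

Bounding the influence of one sample by comparing objective values is the stability argument of \citet{be}. It requires a weak spectral gap, Lemma~\ref{lem:gap}. The matrix Chernoff inequality \citep{tropp} would give a stronger gap, but we include an elementary proof. It combines the analysis of the randomized Kaczmarz method \citep{sv} with a damped form of the inequality behind the non-commutative union bound of \citet{sen}.

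\section{Model}

Let $L=\{1,\dots,n\}$ be the students, let $R$ be a disjoint set of $m\ge n$ questions, and let $V=L\cup R$. Fix a merit vector $\bu\in\R^V$ and an integer $1\le d\le m$. We drop the subscripts $n,m$ from now on, and write $\alpha=\max_vu_v-\min_vu_v$ and $f(t)=1/(1+e^{-t})$.

\begin{definition}[Randomized Exam]
Independently for each student $i$, a set $N(i)$ is drawn uniformly from the $d$-element subsets of $R$. The task assignment graph has edge set $E=\{(i,j):i\in L,\ j\in N(i)\}$, and $N(v)$ denotes the neighborhood of any vertex $v$. Given the graph, the answers $w_{ij}\in\{0,1\}$ for $(i,j)\in E$ are independent, with $\Pr[w_{ij}=1]=f(u_i-u_j)$. We set $w_{ji}=1-w_{ij}$.
\end{definition}

It is convenient to view the likelihood as a function of the error. The log-likelihood of the candidate merit vector $\bu+\bx$ is
\[
\ell(\bx)=\sum_{i\in L}\ell_i(\bx),\qquad \ell_i(\bx)=\sum_{j\in N(i)}\phi_{ij}(x_i-x_j),
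\]
where $\phi_{ij}(t)=w_{ij}\log f(u_i-u_j+t)+w_{ji}\log\left(1-f(u_i-u_j+t)\right)$. Adding a constant to all coordinates of $\bx$ leaves $\ell$ unchanged.

\begin{definition}[MLE]
Normalize $u_1=0$. An MLE is a vector $\bu^*$ with $u_1^*=0$ such that $\bu^*-\bu$ maximizes $\ell$ over $\R^V$.
\end{definition}

\section{Method}

The MLE need not exist, so the proof works with two substitutes that always do.

\paragraph{Restricted Error.} Let $\beps$ maximize $\ell$ over the cube $[0,1]^V$.

\paragraph{Leave-One-Out Error.} For each student $i$, let $\beps^{(i)}$ maximize $\ell-\ell_i$ over the same cube.

\medskip
In both cases we take the lexicographically first maximizer. Then $\beps^{(i)}$ is determined by the questions and answers of the other students, so it is independent of $N(i)$.

We use Hoeffding's inequality in the following form \citep[Theorems 1 and 4]{hoeffding}. Let $X$ be the average of $k$ random numbers in $[0,1]$ that are either independent or sampled uniformly without replacement from a fixed list. Then $\Pr[|X-\E X|\ge t]\le2e^{-2kt^2}$ for all $t>0$.

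\section{Theory}

\subsection{Existence, Uniqueness, and Uniform Consistency of the MLEs}

\begin{theorem}[Uniform Consistency of MLEs]\label{thm:main}
Suppose that
\[
\delta:=46\,e^{2(\alpha+1)}\sqrt{\frac{m\log(n+m)}{nd}}\le1.
\]
Then with probability at least $1-(n+m)^{-2}$, the MLE exists, is unique, and satisfies $\|\bu^*-\bu\|_\infty\le\delta$. In particular, $\|\bu^*-\bu\|_\infty\stackrel{\mathbb P}{\longrightarrow}0$ under condition \eqref{eq:chz}.
\end{theorem}

We show that $\beps$ is nearly constant. Lemma~\ref{lem:extreme} finds one exam whose average error is near the maximum and one whose average error is near the minimum. Lemma~\ref{lem:representative}, with the help of Lemma~\ref{lem:gap}, shows that all exams have nearly the same average error. A nearly constant vector can be shifted into the interior of the cube, where the restriction has no effect.

\paragraph{Notation.}
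\begin{itemize}
\item $\avg_S(\bx)=\frac1{|S|}\sum_{v\in S}x_v$ is the average of $\bx$ over $S$.
\item $\mathcal E(\bx)=\sum_{(i,j)\in E}(x_i-x_j)^2$ measures how much $\bx$ varies along edges.
\item $c=e^{-(\alpha+1)}/4<1/10$ bounds the curvature of the likelihood on the cube. Indeed, since $\phi_{ij}'(t)=w_{ij}-f(u_i-u_j+t)$ and $e^{-|t|}/4\le f'(t)\le1/4$, each $\phi_{ij}$ is strictly concave and $1$-Lipschitz on $\R$, and
\begin{equation}\label{eq:curvature}
c\le-\phi_{ij}''(t)\le1/4\qquad\text{for }|t|\le1.
\end{equation}
\item $z=\sqrt{8m\log(n+m)/(nd)}$ is the deviation allowed in Hoeffding's inequality.
\end{itemize}
We assume $\delta\le1$ in the three lemmas. As $16\sqrt8<46$, this gives $z/c^2<\delta\le1$. Hence $z<1/100$ and $m\ge d\ge nd/m\ge8$. Since $m\ge n$, we also have $e^{-z^2d}\le e^{-z^2nd/m}=(n+m)^{-8}$.

\begin{lemma}[Extreme Exams]\label{lem:extreme}
With probability at least $1-2(n+m)^{-7}$, there are students $i$ and $i'$ with
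\[
\max_v\varepsilon_v-\avg_{N(i)}(\beps)\le\frac zc+\frac z{4c^2}
\qquad\text{and}\qquad
\avg_{N(i')}(\beps)-\min_v\varepsilon_v\le\frac zc+\frac z{4c^2}.
\]
\end{lemma}

\begin{proof}
The partial derivative $\partial_v\ell(\boldsymbol 0)=\sum_{k\in N(v)}(w_{vk}-f(u_v-u_k))$ is, given the graph, a sum of independent centered Bernoulli variables. By Hoeffding's inequality,
\[
\Pr\big[|\partial_v\ell(\boldsymbol 0)|\ge z|N(v)|\big]\le2\,\E\big[e^{-2z^2|N(v)|}\big]\le2(n+m)^{-8}.
\]
For the last step, a student has degree $d$. A question has binomial degree, so its expectation is $\big(1-\frac dm(1-e^{-2z^2})\big)^n\le e^{-z^2nd/m}$. Thus, with the stated probability, $|\partial_v\ell(\boldsymbol 0)|<z|N(v)|$ for every $v$. In particular, no vertex is isolated.

By the mean value theorem and \eqref{eq:curvature}, there are weights $a_{vk}\in[c,1/4]$ such that
$\partial_v\ell(\beps)=\partial_v\ell(\boldsymbol 0)-\sum_{k\in N(v)}a_{vk}(\varepsilon_v-\varepsilon_k)$. It follows that
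\begin{equation}\label{eq:foc}
\sum_{k\in N(v)}a_{vk}(\varepsilon_v-\varepsilon_k)\le z|N(v)|\qquad\text{for every }v.
\end{equation}
Indeed, if $\varepsilon_v>0$ then this coordinate can be lowered within the cube, so $\partial_v\ell(\beps)\ge0$. If $\varepsilon_v=0$, no term on the left is positive.

Let $g_v=\max_k\varepsilon_k-\varepsilon_v\ge0$. Each term in \eqref{eq:foc} equals $a_{vk}(g_k-g_v)\ge cg_k-g_v/4$, so
\begin{equation}\label{eq:step}
\avg_{N(v)}(\bg)\le\frac zc+\frac{g_v}{4c}\qquad\text{for every }v.
\end{equation}
Take a vertex with $g_v=0$. Either it is a student, or by \eqref{eq:step} it has a neighbor $i$ with $g_i\le z/c$. In both cases some student $i$ has $g_i\le z/c$, and \eqref{eq:step} at $i$ is the first claim.

The second claim is symmetric. If $\varepsilon_v<1$ then $\partial_v\ell(\beps)\le0$, and if $\varepsilon_v=1$ then no $\varepsilon_k$ exceeds it. So \eqref{eq:foc} also holds with its left side negated, and we repeat the argument with $g_v=\varepsilon_v-\min_k\varepsilon_k$.
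\end{proof}

The next lemma concerns the graph alone. To prove it, we put a number on each question and let the students, one after another, move the numbers on their own questions slightly toward their mean. This flattens every vector, yet it barely moves a vector with small $\mathcal E$. Such a vector must have been almost flat from the start.

\begin{lemma}[Spectral Gap]\label{lem:gap}
With probability at least $1-4(n+m)^{-3}$,
\begin{equation}\label{eq:gap}
\sum_{j\in R}\big(y_j-\avg_R(\by)\big)^2\le4z^2\,\mathcal E(\by)\qquad\text{for all }\by\in\R^V.
\end{equation}
\end{lemma}

\begin{proof}
Let $H\subset\R^R$ be the Euclidean space of vectors with sum zero. Let $P_i$ be the orthogonal projection onto the vectors in $H$ supported on $N(i)$. For $h\in H$,
\[
\|P_ih\|^2=\sum_{j\in N(i)}\big(h_j-\avg_{N(i)}(h)\big)^2=\frac1d\sum_{\{j,k\}\subset N(i)}(h_j-h_k)^2.
\]
A pair lies in $N(i)$ with probability $\frac{d(d-1)}{m(m-1)}$, and the sum over all pairs in $R$ is $m\|h\|^2$. Hence $\E\|P_ih\|^2=\frac{d-1}{m-1}\|h\|^2\ge\frac d{2m}\|h\|^2$.

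Put $T_i=(I-z^2P_i)\cdots(I-z^2P_1)$. The $P_i$ are independent and $\|(I-z^2P_i)h\|^2\le\|h\|^2-z^2\|P_ih\|^2$, so
\[
\E\|T_nh\|^2\le\Big(1-\frac{z^2d}{2m}\Big)^n\|h\|^2\le(n+m)^{-4}\|h\|^2.
\]
Summing over an orthonormal basis of $H$, the squared Frobenius norm of $T_n$ has mean at most $(n+m)^{-3}$. By Markov's inequality, with the stated probability $\|T_nh\|\le\|h\|/2$ for all $h\in H$.

Given $\by$, take $h_j=y_j-\avg_R(\by)$. The displacements $r_i=h-T_ih$, with $r_0=0$, satisfy
\[
r_i=(I-P_i)r_{i-1}+\big[(1-z^2)P_ir_{i-1}+z^2P_ih\big].
\]
The two summands are orthogonal, and the second is a convex combination. By convexity of the squared norm, $\|r_i\|^2\le\|r_{i-1}\|^2+z^2\|P_ih\|^2$. Therefore
\[
\frac14\|h\|^2\le\|r_n\|^2\le z^2\sum_{i\in L}\|P_ih\|^2\le z^2\mathcal E(\by),
\]
where the last step uses $\|P_ih\|^2=\min_t\sum_{j\in N(i)}(y_j-t)^2\le\sum_{j\in N(i)}(y_j-y_i)^2$.
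\end{proof}

\begin{lemma}[Representative Exams]\label{lem:representative}
With probability at least $1-6(n+m)^{-3}$, inequality \eqref{eq:gap} holds and every student $i$ satisfies
\[
\big|\avg_{N(i)}(\beps)-\avg_R(\beps)\big|\le z+\frac{4z}{\sqrt c}.
\]
\end{lemma}

\begin{proof}
The vector $\beps^{(i)}$ has entries in $[0,1]$ and is independent of $N(i)$. By Hoeffding's inequality, except with probability $2ne^{-2z^2d}\le2(n+m)^{-3}$,
\begin{equation}\label{eq:sample}
\big|\avg_{N(i)}(\beps^{(i)})-\avg_R(\beps^{(i)})\big|\le z\qquad\text{for every student }i.
\end{equation}
Assume \eqref{eq:gap} and \eqref{eq:sample}, fix $i$, and let $\by=\beps-\beps^{(i)}$. Then
\[
\frac c2\,\mathcal E(\by)\le\ell(\beps)-\ell(\beps^{(i)})\le\ell_i(\beps)-\ell_i(\beps^{(i)})\le2d.
\]
The first inequality is Taylor's theorem at $\beps$ with \eqref{eq:curvature}, since $\langle\nabla\ell(\beps),\beps^{(i)}-\beps\rangle\le0$ by the optimality of $\beps$ in the cube. The second is the optimality of $\beps^{(i)}$ for $\ell-\ell_i$. The third holds because $\ell_i$ is a sum of $d$ functions that are $1$-Lipschitz and are evaluated in $[-1,1]$. By Cauchy-Schwarz and \eqref{eq:gap},
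\[
\big(\avg_{N(i)}(\by)-\avg_R(\by)\big)^2\le\frac1d\sum_{j\in N(i)}\big(y_j-\avg_R(\by)\big)^2\le\frac{4z^2}d\,\mathcal E(\by)\le\frac{16z^2}c.
\]
Take square roots and add \eqref{eq:sample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of Lemmas~\ref{lem:extreme} and~\ref{lem:representative} both hold except with probability at most $8(n+m)^{-3}\le(n+m)^{-2}$. They place both extremes of $\beps$ near $\avg_R(\beps)$:
\[
\max_v\varepsilon_v-\min_v\varepsilon_v
\le2\Big(\frac z{4c^2}+\frac zc+\frac{4z}{\sqrt c}+z\Big)
=\frac z{c^2}\Big(\frac12+2c+8c^{3/2}+2c^2\Big)
\le\frac z{c^2}<\delta\le1,
\]
where we used $c<1/10$. So adding a suitable constant moves $\beps$ into the open cube without changing $\ell$. The shifted vector is a local maximizer of the concave function $\ell$, and therefore $\beps$ maximizes $\ell$ over $\R^V$.

If $\beps+\by$ is another maximizer, the strict concavity of each $\phi_{ij}$ forces $y_i=y_j$ on every edge. By \eqref{eq:gap}, $\by$ is then constant on $R$, and hence on $V$. Thus the MLE exists and is unique. It is given by $u_v^*-u_v=\varepsilon_v-\varepsilon_1$, so $\|\bu^*-\bu\|_\infty\le\delta$.

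Finally, $1/m\le nd/m\le n$ gives $|\log(nd/m)|\le\log(n+m)$. Hence $\delta\le46\,e^{2(\alpha+1)}\Delta_{n,m}$, which tends to zero under \eqref{eq:chz}.
\end{proof}

For bounded merits, Theorem~\ref{thm:main} reads as follows.

\begin{corollary}[Rates]\label{cor:rates}
Suppose that $\alpha=O(1)$ and $d\ge C\frac mn\log(n+m)$, where $C$ is large enough in terms of the bound on $\alpha$. Then with probability at least $1-(n+m)^{-2}$,
\[
\|\bu^*-\bu\|_\infty=O\left(\sqrt{\frac{m\log(n+m)}{nd}}\right).
\]
\end{corollary}

The corresponding corollary of \citet{chz} assumes $d=\Omega(\frac mn\log^3(n+m))$, and its bound is larger by the factor $\log n/\log(nd/m)\ge1$.

\subsection{Analysis of the Grading Algorithm}

We record what the improved bound says about grades, using the same deduction as \citet{chz}. When the MLE exists and is unique, their grade for student $i$ and their benchmark are
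\[
\mathrm{alg}_i=\frac1m\Big(\sum_{j\in N(i)}w_{ij}+\sum_{j\in R\setminus N(i)}f(u_i^*-u_j^*)\Big),
\qquad
\mathrm{opt}_i=\frac1m\sum_{j\in R}f(u_i-u_j).
\]

\begin{corollary}[Ex-post Error]
If $\delta\le1$, then with probability at least $1-(n+m)^{-2}$, every student $i$ has $(\mathrm{alg}_i-\mathrm{opt}_i)^2\le\delta^2/4$.
\end{corollary}

\begin{proof}
The equation $\partial_i\ell(\bu^*-\bu)=0$ turns $\mathrm{alg}_i$ into $\frac1m\sum_{j\in R}f(u_i^*-u_j^*)$. Since $0<f'\le1/4$, Theorem~\ref{thm:main} puts each $f(u_i^*-u_j^*)$ within $\delta/2$ of $f(u_i-u_j)$.
\end{proof}

\section{Conclusions}

Uniform consistency for randomized exams follows from two facts: the extreme errors show up in the averages of two exams, and every exam is representative of the question bank. The argument gives existence and uniqueness along the way, and it replaces the cubed logarithm in the exam length by a single logarithm.

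The proof relies on students drawing their questions independently and uniformly, so it does not cover the fixed designs treated by \citet{hlx} and \citet{ym}. We have not optimized the constant $46$ or the factor $e^{2\alpha}$. The latter matches \eqref{eq:chz} and comes from applying \eqref{eq:step} twice. It would be interesting to lower it with an equally short argument.

\end{document}
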